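# Stragglers Postpone Overfitting: Tight Generalization Bounds for Asynchronous SGD with Local Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous stochastic gradient descent (ASGD) lets workers run at different speeds, and slow workers are normally counted as a cost. We ask whether a slow worker can improve generalization when the learning rate $\eta$ and the number of iterations $K$ are held fixed. It can, for convex losses on a bounded domain, when each worker samples from its own shard of the data. First, for smooth losses we determine the worst-case excess generalization error up to constant factors, for any fixed number $M$ of workers, any speeds and any $\eta\le1/\sqrt K$. The error is governed by the speed ratios of consecutive workers. With $n$ samples and $\eta=1/\sqrt K$, workers of equal speed can overfit completely after $K\asymp n^3$ iterations. With the best speeds this happens only at $K\asymp n^{3M}$, and the minimax rate survives until $K\asymp n^{M+1}$. Second, we prove the same law, with different exponents, for non-smooth losses and small learning rates. The effect does not rely on unseen data: every sample may already have been used polynomially many times.

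## 1 Introduction

In asynchronous training, the server applies each gradient as soon as it arrives. Deng, Sun, Li, Li and Lu [1] studied the generalization of this method on convex losses through on-average model stability. Their bounds improve as the delay grows, but only because their learning rate is divided by the average delay. At a fixed learning rate their bound worsens with the delay, whereas their experiments still show a benefit. They leave this discrepancy open.

In the algorithm of [1], each worker computes gradients on *local* data. The analysis instead draws every sample uniformly from the whole training set. These descriptions differ when the workers have unequal speeds, because a worker with long delays also visits its data less often. This suggests a question:

> With the learning rate and the number of iterations fixed, can slowing a worker down make ASGD generalize better? If so, which speeds are best?

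We answer both parts for the worst case over convex losses. Write $T=\eta K$, and let $p_1\ge\dots\ge p_M$ be the workers' shares of the updates. Our contributions are the following.

- For smooth losses, the worst-case excess generalization error has order
$$\min\Big\{1,\ \frac1{\sqrt n}+\frac1T+\max_m\min\Big\{\frac{p_mT}{H},\sqrt{\frac{p_m}{p_{m+1}H}}\Big\}\Big\},\qquad H\asymp n^{3/2},\quad p_{M+1}=0 .$$
- With two workers, the error is U-shaped in the mean delay $D$ of the slower one. For $K=n^3$ and $\eta=1/\sqrt K$, it has order exactly $1/D$ for $1\le D\le\sqrt n$. One straggler thus turns constant error into the minimax rate.
- With $M$ workers, the best speeds reduce the overfitting term from $T/H$ to $(T/H^M)^{1/(2M-1)}$. With logarithmically many workers, the error grows only polylogarithmically in $T$.
- For non-smooth losses, the same formula holds with $H\asymp n$, up to an additive term of order $\eta\sqrt K$.

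## 2 Related Work

**Asynchronous training.** Convergence under arbitrary delays is analyzed in [2, 3]. With local data, unequal speeds give the shards unequal weights, a bias that recent work removes by rescaling the steps [4]. We show that these weights are useful when the shards have a common distribution. Generalization bounds for ASGD appear in [5] for non-convex losses, in [6] for quadratic losses and in [1] for convex losses. None of them establishes a worst-case advantage over synchronous SGD at the same learning rate.

**Algorithmic stability.** The standard generalization bound for SGD is $\mathcal O(T/n)$ for smooth convex losses [7], with low-noise refinements in [8]. For non-smooth losses it is $\mathcal O(T/n+\eta\sqrt K)$ [9]. Both become trivial at $T\asymp n$, while our bounds remain informative up to $T\asymp H^M$. Our non-smooth stability estimate adapts [9]. Our smooth estimate combines the stability notion of [8] with the Hoeffding decomposition [10].

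The proof of the excess error bound telescopes through solutions trained on more and more shards. This resembles iterative localization [11], although here the intermediate solutions occur only in the analysis.

**Lower bounds.** Empirical risk minimizers can overfit in high dimension [12], and our hard instances use the coordinate-masking loss introduced there. The term $\eta\sqrt K$ is necessary for gradient descent and multi-pass SGD on non-smooth losses [13, 14]. The closest lower bound is that of Burla and Livni [15]. They force approximate empirical minimizers to encode the sample, and deduce that constrained gradient descent can overfit at $T\asymp n^{3/2}$. We follow this strategy with a different encoding, which gives the exact order for every profile of speeds.

## 3 Preliminaries

**Notation.** Norms are Euclidean and $[n]=\{1,\dots,n\}$. The symbol $\mathcal O$ hides absolute constants, and $\asymp$ hides constants depending only on $M$.

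The training set $\mathcal S=(z_1,\dots,z_n)$ is drawn i.i.d. from $\mathcal D$. Its indices are split into fixed shards $I_1,\dots,I_M$ of size $N=n/M$. Define
$$F(w)=\mathbb E_{z\sim\mathcal D}f(w;z),\qquad F_m(w)=\frac1N\sum_{i\in I_m}f(w;z_i),\qquad w^*\in\arg\min_\Omega F .$$

**Assumption 1.** The set $\Omega\subset\mathbb R^d$ is closed and convex, with diameter at most $1$. Each $f(\cdot;z)$ is convex on $\mathbb R^d$, and its subgradients at points of $\Omega$ have norm at most $1$.

**Assumption 2.** Each $f(\cdot;z)$ has a $1$-Lipschitz gradient on $\mathbb R^d$.

Other constants reduce to these by rescaling. Without Assumption 2, $\nabla f$ denotes any fixed measurable choice of subgradient.

The workers have speeds $p_1\ge\dots\ge p_M>0$, summing to $1$. At iteration $k$, worker $m_k\sim p$ reports a gradient on a uniform index $i_k\in I_{m_k}$. The pairs $(m_k,i_k)$ are i.i.d. and independent of the data, as happens with independent exponential computing times. From a fixed $w_1\in\Omega$, the server performs
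$$w_{k+1}=\Pi_\Omega\big(w_k-\eta\nabla f(w_{k-\tau_k};z_{i_k})\big).$$
Here $w_{k-\tau_k}$ is the model that worker $m_k$ received just after its previous report, or $w_1$ if there was none. Worker $m$ therefore has mean delay $1/p_m-1$. The intervals $[k-\tau_k,k]$ belonging to one worker are disjoint, so
$$\sum_{k=1}^K(\tau_k+1)\le MK. \tag{1}$$

**Throughout, $0<\eta\le1/\sqrt K$.** We call $T=\eta K$ the training time and $T_m=p_mT$ the training time of worker $m$. Note that $\eta\le1/T$.

The output is $\overline w_K=\frac1K\sum_{k\le K}w_k$, and its excess generalization error is
$$\epsilon_{\text{ex-gen}}=\mathbb E F(\overline w_K)-F(w^*)\le1 .$$
Let $\mathcal R_{\rm ns}$ be the supremum of this error over all dimensions, domains, initial points, losses and distributions satisfying Assumption 1. Let $\mathcal R_{\rm sm}$ be the supremum under both assumptions.

A superscript $(i)$ means that $z_i$ is replaced by an independent copy $z_i'$, with all other randomness unchanged. Let $W$ be an iterate chosen uniformly and independently from $w_1,\dots,w_K$.

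**Definition 1** (Stability and generalization on a shard)**.**
$$\epsilon^m_{\rm stab}=\max_{k\le K+1}\frac1N\sum_{i\in I_m}\mathbb E\|w_k-w_k^{(i)}\|^2,\qquad \epsilon^m_{\rm gen}=\mathbb E[F(W)-F_m(W)].$$

**Definition 2** (Overfitting term)**.** For $H>0$, put
$$\rho_m=\sqrt{\frac{p_m}{p_{m+1}H}},\qquad \Gamma(H)=\max_{m\le M}\min\Big\{\frac{T_m}H,\ \rho_m\Big\},$$
with $p_{M+1}=0$ and $\rho_M=\infty$.

ASGD minimizes the speed-weighted empirical risk $G=\sum_mp_mF_m$, as the following standard estimate shows.

**Lemma 1** (Optimization error)**.** *Under Assumption 1,*
$$\mathbb E[G(W)\mid\mathcal S]-\min_\Omega G\le\frac1{2T}+2M\eta\le\frac{3M}T .$$

## 4 Stability and Generalization Bounds

In this section Assumptions 1 and 2 hold, and $H=N^{3/2}$. The proofs are in Appendix B.

### 4.1 Algorithmic Stability of ASGD

Individual delays can be enormous in our setting. The first lemma shows that the total squared movement during these delays is nevertheless bounded.

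**Lemma 2.** $\sum_{k\le K}\mathbb E\|w_k-w_{k-\tau_k}\|^2\le26M^2$.

The second lemma exploits the bounded domain. A model cannot respond strongly to the gradient of every sample unless those gradients are themselves sensitive to the other samples.

**Lemma 3.** *Let $w\in\Omega$ and $g_1,\dots,g_N$, with $\|g_i\|\le1$, be functions of independent variables $z_1,\dots,z_N$ and of further independent randomness. Set*
$$X=\frac1N\sum_i\mathbb E\langle g_i,w^{(i)}-w\rangle,\qquad Y=\frac1{2N}\sum_{i\ne j}\mathbb E\|g_j-g_j^{(i)}\|^2 .$$
*Then $X^2\le(1+Y)/(2N)$.*

In the stability recursion, $X$ drives two runs apart and smoothness turns $Y$ into a contraction. Balancing them gives the following.

**Theorem 1** (Stability)**.** *For every $m$,*
$$\epsilon^m_{\rm stab}\le\frac{12T_m}{N^{3/2}}+\frac4N+364M^2\eta .$$

The delay term in [1, Theorem 1] has order $\eta^2\sum_k\tau_k$, which need not vanish when $\eta\asymp1/\sqrt K$. Here it is $\mathcal O(M^2\eta)$.

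### 4.2 Generalization Error Bounds

**Theorem 2** (Generalization error on a shard)**.** *For every $m$,*
$$\epsilon^m_{\rm gen}\le\mathcal O\Big(\frac1{\sqrt N}+\frac1{T_m}+\frac{T_m}H+M^2\eta\Big).$$

Each shard is thus overfitted according to the training time of its own worker. A slow shard remains representative of the population long after a fast shard has been memorized.

### 4.3 Excess Generalization Error

A slow shard has little weight in $G$, so it is not obvious that it can affect the output. We show that each worker controls the next faster one. Put $G_l=\sum_{j\le l}p_jF_j$ and $G_0=0$.

**Lemma 4.** *Let $0\le l<l'\le M$. Let $U,V\in\Omega$ be random, with $V$ independent of the shards $l+1,\dots,l'$. Suppose that*
$$\mathbb E[G_l(V)-\min_\Omega G_l]\le\xi,\qquad\mathbb E[G_{l'}(U)-\min_\Omega G_{l'}]\le\xi' .$$
*Then*
$$\mathbb E[F(U)-F(V)]\le\frac{\xi+\xi'+\sum_{j=l+1}^{l'}p_j\,\mathbb E[F(U)-F_j(U)]}{\sum_{j=l+1}^{l'}p_j}.$$

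**Theorem 3** (Excess generalization error)**.** *For every $m$,*
$$\epsilon_{\text{ex-gen}}=\mathcal O\Big(\frac M{T_m}+\frac{T_m}H+\sum_{j<m}\rho_j+\frac m{\sqrt N}+M^2\eta\Big). \tag{2}$$
*Consequently,*
$$\mathcal R_{\rm sm}=\mathcal O\Big(\frac M{\sqrt N}+\frac{M^2}T+M\,\Gamma(H)\Big). \tag{3}$$

The first two terms of (2) are those of a run stopped at time $T_m$. In this sense ASGD selects the best of the stopping times $T_1,\dots,T_M$ by itself, paying $\rho_j$ for each gap in speed. The next theorem shows that this price is necessary.

**Theorem 4** (Lower bound)**.** *There is an absolute constant $c>0$ such that, for all speeds,*
$$\mathcal R_{\rm sm}\ge\frac c{M^2}\min\Big\{1,\frac1{\sqrt n}+\frac1T+\Gamma(H)\Big\}.$$

For fixed $M$, Theorems 3 and 4 match. Equal speeds give $\Gamma(H)=T/(MH)$, the same order as synchronous SGD ($M=1$).

**Corollary 1** (One straggler)**.** *Let $M=2$, and let $D=p_1/p_2$ be the mean delay of the slower worker. Then*
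$$\mathcal R_{\rm sm}\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac1T+\frac T{DH}+\min\Big\{\frac TH,\sqrt{\frac DH}\Big\}\Big\}.$$

For $K=n^3$ and $\eta=1/\sqrt K$, this reads as follows.

| Mean delay | $1\le D\le n^{1/2}$ | $n^{1/2}\le D\le n^{3/2}$ | $D\ge n^{3/2}$ |
|---|---|---|---|
| Order of $\mathcal R_{\rm sm}$ | $1/D$ | $\sqrt D/n^{3/4}$ | $1$ |

At the best delay, each sample of the slow worker is used on the order of $n^{3/2}$ times. By (1), the average delay over all updates is at most $1$ throughout the table.

**Corollary 2** (Best speeds)**.**

*(i) If $T\ge\sqrt H$, then*
$$\inf_p\mathcal R_{\rm sm}\asymp\min\Big\{1,\ \frac1{\sqrt n}+\Big(\frac T{H^M}\Big)^{\frac1{2M-1}}\Big\}.$$
*This order is attained by geometric speeds with ratio $p_m/p_{m+1}=(T^2/H)^{1/(2M-1)}$.*

*(ii) If $p_m\propto2^{-m}$, then $\mathcal R_{\rm sm}=\mathcal O(M^{3/2}/\sqrt n+M^2/T)$ for every $T\le2^M$.*

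Take $M$ fixed, $\eta=1/\sqrt K$ and $K\ge n^{3/2}$. By (i), the best error has order $n^{-1/2}$ exactly when $K$ is at most of order $n^{M+1}$. It tends to zero exactly when $K=o(n^{3M})$.

**Remark 1.** Let $F_{\mathcal S}$ be the unweighted empirical risk. Under Assumption 1, $\mathbb E[F_{\mathcal S}(w^*)-\min_\Omega F_{\mathcal S}]\le4/\sqrt n$ [16]. Hence (2) and (3) also bound the generalization error $\mathbb E[F(\overline w_K)-F_{\mathcal S}(\overline w_K)]$ from above.

**Remark 2.** All results remain true if the sampling is kept and every $\tau_k$ is set to zero. The benefit comes from how rarely a delayed worker contributes. The staleness of its gradients does not change the worst-case order.

## 5 Generalization in the Non-smooth Case

We now keep only Assumption 1. After rescaling, this covers the hinge loss with bounded features, as well as convex losses with bounded Hölder continuous gradients. The proofs are in Appendix C.

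**Theorem 5** (Stability)**.** *For every $m$,*
$$\epsilon^m_{\rm gen}\le\sqrt{\epsilon^m_{\rm stab}}\le\frac{4T_m}N+3\eta\sqrt{MK}.$$

A shard can now be overfitted in time $N$ instead of $N^{3/2}$. Proving that this occurs requires encoding the sample at many scales at once.

**Theorem 6** (Excess generalization error)**.** *For an absolute constant $c>0$ and all speeds,*
$$\frac c{M^2}\min\Big\{1,\frac1{\sqrt n}+\frac1T+\Gamma(N)\Big\}\le\mathcal R_{\rm ns}=\mathcal O\Big(\frac M{\sqrt N}+\frac{M^2}T+M\,\Gamma(N)+\eta\sqrt{MK}\Big).$$

For fixed $M$, the bounds match whenever the last term does not dominate, and in particular when $\eta\le1/\sqrt{nK}$. Every training time $T$ can be reached under this restriction, by taking $K\ge nT^2$. Corollaries 1 and 2(i) then hold for $\mathcal R_{\rm ns}$ with $H=N$. Complete overfitting occurs at $T\asymp n$ with equal speeds and at $T\asymp n^M$ with the best speeds.

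## 6 Concluding Remarks

Slowing a worker down can improve the worst-case generalization of ASGD by a polynomial factor at a fixed learning rate. Each additional worker, at a suitable speed, multiplies the training time before overfitting by the order of $n^{3/2}$ for smooth losses and $n$ for non-smooth losses.

These results concern long runs on identically distributed shards. They do not improve on optimal early stopping, which is already minimax, and we do not claim that they explain the neural network experiments in [1]. The hard instances use polytopes of exponential dimension. We have not determined the sharp dependence on $M$, the rates for intermediate Hölder exponents, or the non-smooth rate when $\eta\sqrt K$ dominates.

# Appendix

## A Background Knowledge

### A.1 Standard Facts

Under Assumptions 1 and 2, gradients are co-coercive:
$$\langle\nabla f(w;z)-\nabla f(v;z),w-v\rangle\ge\|\nabla f(w;z)-\nabla f(v;z)\|^2 .$$

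Since $w_k^{(i)}$ has the law of $w_k$ and is independent of $z_i$,
$$\mathbb E[F(w_k)-F_m(w_k)]=\frac1N\sum_{i\in I_m}\mathbb E\big[f(w_k^{(i)};z_i)-f(w_k;z_i)\big]. \tag{A.1}$$

Every square-integrable vector function of independent variables $z_1,\dots,z_N$ has a Hoeffding decomposition $h=\sum_{J\subseteq[N]}h_J$ [10]. The component $h_J$ depends only on the variables indexed by $J$ and has mean zero in each of them. Components with different index sets are therefore orthogonal, even when they come from different functions. It follows that
$$h-\mathbb E_{z_i'}h^{(i)}=\sum_{J\ni i}h_J,\qquad\tfrac12\mathbb E\|h-h^{(i)}\|^2=\sum_{J\ni i}\mathbb E\|h_J\|^2. \tag{A.2}$$

### A.2 Proof of Lemma 1

Write $f_k=f(\cdot;z_{i_k})$. Since $\|w_k-w_{k-\tau_k}\|\le\eta\tau_k$, convexity and the gradient bound give, for every $v\in\Omega$,
$$\langle\nabla f_k(w_{k-\tau_k}),w_k-v\rangle\ge f_k(w_k)-f_k(v)-2\eta\tau_k .$$
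Projection is non-expansive, so
$$\|w_{k+1}-v\|^2\le\|w_k-v\|^2+2\eta\big(f_k(v)-f_k(w_k)\big)+4\eta^2(\tau_k+1). \tag{A.3}$$
Given the data and the past, $f_k$ has mean $G$. Take $v\in\arg\min_\Omega G$, sum over $k$ and use (1). ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 2

We use past iterates as comparators, as in [17]. Fix a worker $m$ and put
$$Q_m=\sum_{k:\,m_k=m}\|w_{k+1}-w_{k-\tau_k}\|^2 .$$
Let $k_1$ be the time of its first report. That report contributes at most $1$. For $k>k_1$, let $a(k)=1+\max\{j<k:m_j=m\}$.

Sum (A.3) with $v=w_{a(k)}$ over each interval on which $a(k)$ is constant. A completed interval bounds one further term of $Q_m$, and the last, unfinished interval bounds a nonnegative quantity. By (1) and $\eta^2K\le1$,
$$Q_m\le1+4M+2\eta\sum_{k_1<k\le K}\big(f_k(w_{a(k)})-f_k(w_k)\big).$$

Let $\widetilde G=G-\min_\Omega G\ge0$. The event $\{k>k_1\}$ and the index $a(k)$ are determined before step $k$. The expectation of the last sum is therefore at most $\mathbb E\sum_{k_1<k\le K}\widetilde G(w_{a(k)})$.

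After a report at time $j$, the number of steps with $a(k)=j+1$ has conditional mean at most $1/p_m$. Moreover, $\widetilde G(w_{j+1})\le\widetilde G(w_j)+\eta$, and $m_j$ is independent of $(\mathcal S,w_j)$. Hence
$$\mathbb E\sum_{k_1<k\le K}\widetilde G(w_{a(k)})\le\frac1{p_m}\sum_{j\le K}\mathbb E\big[\mathbf 1_{m_j=m}(\widetilde G(w_j)+\eta)\big]=\sum_{j\le K}\mathbb E\widetilde G(w_j)+\eta K .$$
By Lemma 1, $2\eta$ times the right side is at most $4M+3$. Thus $\mathbb EQ_m\le8M+4\le12M$. Finally, sum over $m$ and use $\|w_k-w_{k-\tau_k}\|^2\le2\|w_{k+1}-w_{k-\tau_k}\|^2+2\eta^2$. ∎

### B.2 Proof of Lemma 3

Decompose $w$ and each $g_i$ conditionally on the further randomness. By (A.2),
$$NX=-\sum_i\sum_{J\ni i}\mathbb E\langle g_{i,J},w_J\rangle .$$
The Cauchy–Schwarz inequality gives
$$N^2X^2\le\Big(\sum_i\sum_{J\ni i}|J|\,\mathbb E\|g_{i,J}\|^2\Big)\Big(\sum_i\sum_{J\ni i}\frac{\mathbb E\|w_J\|^2}{|J|}\Big).$$
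The second factor equals $\sum_{J\ne\emptyset}\mathbb E\|w_J\|^2$, the expected conditional variance of $w$. This is at most $1/2$, because $\Omega$ has diameter at most $1$.

In the first factor, write $|J|=1+|J\setminus\{i\}|$. We have $\sum_J\mathbb E\|g_{i,J}\|^2\le1$, and (A.2) gives
$$\sum_J|J\setminus\{i\}|\,\mathbb E\|g_{i,J}\|^2=\tfrac12\sum_{j\ne i}\mathbb E\|g_i-g_i^{(j)}\|^2 .$$
So the first factor is at most $N(1+Y)$. ∎

### B.3 Proof of Theorems 1 and 2

Fix $m$, $k$ and $i\in I_m$. Write $\delta_k=w_k-w_k^{(i)}$ and $g_j=\nabla f(w_k;z_j)$. Let $\Delta=g_{i_k}-g_{i_k}^{(i)}$, and let $\widetilde\Delta$ be the difference of the stale gradients that the two runs actually apply. Put
$$\ell=\|w_k-w_{k-\tau_k}\|+\|w_k^{(i)}-w_{k-\tau_k}^{(i)}\| .$$
Then $\|\Delta-\widetilde\Delta\|\le\ell$ and $\|\delta_k-\delta_{k-\tau_k}\|\le\ell$. Also,
$$\|\delta_{k+1}\|^2-\|\delta_k\|^2\le-2\eta\langle\widetilde\Delta,\delta_k\rangle+\eta^2\|\widetilde\Delta\|^2. \tag{B.1}$$

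*Case $i_k\ne i$.* Co-coercivity at the stale models gives $\langle\widetilde\Delta,\delta_k\rangle\ge\|\widetilde\Delta\|^2-\ell\|\widetilde\Delta\|$. Since $\eta\le1$, the right side of (B.1) is at most
$$\eta\big(-\|\widetilde\Delta\|^2+2\ell\|\widetilde\Delta\|\big)\le\eta\big(-\tfrac12\|\widetilde\Delta\|^2+2\ell^2\big)\le\eta\big(-\tfrac14\|\Delta\|^2+\tfrac52\ell^2\big).$$

*Case $i_k=i$.* Use $\|\delta_k\|\le1$, $\|\widetilde\Delta\|\le2$ and $2\ell\le N\ell^2+1/N$. The right side of (B.1) is at most
$$\eta\big(-2\langle\Delta,\delta_k\rangle+N\ell^2+1/N+4\eta\big).$$

Let $X_k,Y_k$ be the quantities of Lemma 3 for $w_k$ and $(g_j)_{j\in I_m}$. Set
$$s_k=\frac1N\sum_{i\in I_m}\mathbb E\|w_k-w_k^{(i)}\|^2,\qquad b_k=\mathbb E\|w_k-w_{k-\tau_k}\|^2 .$$
We average the two cases over $i$ and take expectations, using three facts.

- The index $i_k$ is independent of both data sets and both current iterates. It equals each $j\in I_m$ with probability $p_m/N$. When $i_k\notin I_m$, we discard the negative term.
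- Exchanging $z_i$ and $z_i'$ gives $\mathbb E\langle g_i-g_i^{(i)},\delta_k\rangle=2\mathbb E\langle g_i,\delta_k\rangle$.
- Given the whole index sequence, the two runs have the same law. So for every $i$, the conditional mean of $\ell^2$ is at most four times that of $\|w_k-w_{k-\tau_k}\|^2$. At most one $i$ equals $i_k$, so the terms in $\ell^2$ contribute at most $(10+4)\eta b_k$.

The result is
$$s_{k+1}\le s_k+\frac{\eta p_m}N\Big(4X_k-\frac{Y_k}2+\frac1N+4\eta\Big)+14\eta b_k .$$
Lemma 3 gives $4X_k\le3/\sqrt N+Y_k/4+8/N$. The bracket is thus at most $12/\sqrt N+4\eta-Y_k/4$. Sum the recursion, using $s_1=0$, $\eta T_m\le1$ and Lemma 2. For all $k\le K+1$,
$$s_k+\frac{\eta p_m}{4N}\sum_{l<k}Y_l\le\sigma:=\frac{12T_m}{N^{3/2}}+\frac4N+364M^2\eta .$$
This proves Theorem 1.

It also shows that $\frac1K\sum_{k\le K}Y_k\le4N\sigma/T_m$. By (A.1), smoothness, Lemma 3 and Jensen's inequality,
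$$\epsilon^m_{\rm gen}\le\frac1K\sum_{k\le K}\Big(X_k+\frac{s_k}2\Big)\le\sqrt{\frac1{2N}+\frac{2\sigma}{T_m}}+\frac\sigma2\le\frac1{\sqrt N}+\frac1{2T_m}+\frac{3\sigma}2 .$$
This proves Theorem 2. ∎

### B.4 Proof of Lemma 4

The hypotheses imply $\mathbb E[G_{l'}(U)-G_{l'}(V)]\le\xi'$ and $\mathbb E[G_l(V)-G_l(U)]\le\xi$. Adding them cancels the first $l$ shards:
$$\sum_{j=l+1}^{l'}p_j\,\mathbb E[F_j(U)-F_j(V)]\le\xi+\xi' .$$
For these $j$, independence gives $\mathbb EF_j(V)=\mathbb EF(V)$. Rearranging proves the claim. ∎

### B.5 Proof of Theorem 3

Fix $m$. For $1\le j<m$, put $\theta_j=\sqrt{H/(p_jp_{j+1})}$, so that
$$\frac1{p_j\theta_j}\le\frac1{p_{j+1}\theta_j}=\frac{p_j\theta_j}H=\rho_j .$$

Consider an auxiliary ASGD run using only the $j$ fastest workers and their shards, with an independent index sequence. Give it speeds $p_i/P_j$, where $P_j=\sum_{i\le j}p_i$, and training time $P_j\theta_j$. Its objective is $G_j/P_j$, and worker $j$ has training time $p_j\theta_j$. Let $V_j$ be a uniformly chosen iterate of this run.

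Take the number of auxiliary iterations so large, and hence the learning rate so small, that Lemma 1 and Theorem 2 give
$$\mathbb E[G_j(V_j)-\min_\Omega G_j]\le1/\theta_j,\qquad\mathbb E[F(V_j)-F_j(V_j)]\le\mathcal O(\rho_j+N^{-1/2}).$$

Set $V_0=w^*$ and $\rho_0=0$. Lemma 4 with $(l,l')=(j-1,j)$ yields
$$\mathbb E[F(V_j)-F(V_{j-1})]\le\rho_{j-1}+\mathcal O(\rho_j+N^{-1/2}).$$
Next apply Lemma 4 with $U=W$, $V=V_{m-1}$ and $(l,l')=(m-1,M)$. We have $\sum_{j\ge m}p_j/T_j\le M/T$, and $T_j\le T_m$ for $j\ge m$. Lemma 1 and Theorem 2 therefore give
$$\mathbb E[F(W)-F(V_{m-1})]\le\rho_{m-1}+\mathcal O\Big(\frac M{T_m}+\frac{T_m}H+\frac1{\sqrt N}+M^2\eta\Big).$$
Summing these inequalities and using $\mathbb EF(\overline w_K)\le\mathbb EF(W)$ proves (2).

For (3), note that $T_j/H\le\rho_j$ exactly when $T_jT_{j+1}\le H$. Let $m$ be the first index with this property. It exists because $T_{M+1}=0$. Then $T_m/H\le\Gamma(H)$, and $\rho_j\le\Gamma(H)$ for all $j<m$. If $m>1$, then $T_{m-1}T_m>H$ gives $1/T_m\le\rho_{m-1}$. If $m=1$, then $1/T_1\le M/T$. Together with $\eta\le1/T$, these estimates turn (2) into (3). ∎

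### B.6 The Hard Instance

Fix $m$, and put $n_0=mN$ and $Z=100n^2$. Let $\mathcal D$ be uniform on $[Z]$, and let $\mathcal B$ be the family of $n_0$-element subsets of $[Z]$.

**Lemma B.1.** *Let $10/\sqrt N\le\varepsilon\le1/2$. There are a domain and a loss satisfying Assumptions 1 and 2 with the following property. For each $A\in\mathcal B$, there are $v_A\in\Omega$ and a measurable $\varphi_A:\Omega\to[0,1]$ such that, for all $w\in\Omega$:*

*(a) $|f(w;z)-f(v_A;z)|\le\varepsilon$ for every $z$;*

*(b) $f(w;z)\ge f(v_A;z)$ for every $z\in A$, and*
$$\sum_{z\in A}\big(f(w;z)-f(v_A;z)\big)\ge\frac{N\varphi_A(w)}{40\sqrt M\,H\varepsilon};$$

*(c) if $\varphi_A(w)\le1/2$, then $F(w)-F(w^*)\ge\varepsilon/60$.*

*Proof.* We first define an encoding that will also serve in the non-smooth case. Let $e_0,e_1$ be the standard basis of $\mathbb R^2$. For $s\in(0,1)$ and $B\in\mathcal B$, let $\psi_B^s\in(\mathbb R^2)^{\otimes Z}$ be the tensor product whose factor $z$ is
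$$e_0\ \text{ if }z\in B,\qquad\sqrt{1-s}\,e_0+\sqrt s\,e_1\ \text{ if }z\notin B .$$
Let $\psi^s_{B,z}$ be the same product with factor $z$ replaced by $e_1$. All these are unit vectors with nonnegative coordinates.

Let $P_z$ be the orthogonal projection that keeps the $e_1$ component of factor $z$. With $\kappa_B=|A\setminus B|$,
$$P_z\psi_B^s=\sqrt s\,\mathbf 1_{z\notin B}\,\psi^s_{B,z},\qquad\langle\psi^s_{A,z},\psi^s_{B,z}\rangle=(1-s)^{|(A\triangle B)\setminus\{z\}|/2}\ge(1-s)^{\kappa_B}. \tag{B.2}$$

Fix $s$ with $sn_0\ge100$. Call $B$ *far* if $\kappa_B>1/(8s)$. Let $x$ be a probability vector on $\mathcal B$ that gives the far sets mass at most $1/2$, and put $b=\frac12\sum_Bx_B\psi_B^s$. Sets that are not far satisfy $(1-s)^{\kappa_B}\ge7/8$, and $\Pr(z\notin B)\ge0.99$. Testing $P_zb$ against $\psi^s_{A,z}$ gives
$$\mathbb E_z\|P_zb\|\ge\frac{\sqrt s}2\cdot\frac12\cdot\frac78\cdot0.99\ge\frac{\sqrt s}5. \tag{B.3}$$

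For comparison, choose disjoint sets $B_1,\dots,B_{100}\in\mathcal B$. For $0<s'\le s$, put $b^\circ=\frac1{200}\sum_r\psi_{B_r}^{s'}$. By (B.2) and $s'(1-s')^{n_0}\le1/n_0$, every $z$ satisfies
$$\|P_zb^\circ\|^2\le\frac{s'}4\Big(\frac1{100}+(1-s')^{n_0}\Big)\le\frac s{200}. \tag{B.4}$$

Now take $s=\varepsilon$ and define
$$v_B=\tfrac12\big(\mathbf 1_B/\sqrt{n_0},\ \psi_B^s\big),\qquad\Omega=\operatorname{conv}\{v_B:B\in\mathcal B\},\qquad f\big((a,b);z\big)=\tfrac12\big(\|P_zb\|^2-a_z\big).$$
The $v_B$ are nonnegative with squared norm $1/2$, so $\Omega$ has diameter at most $1$. The loss is convex and $1$-smooth, and its gradient has norm at most $1$ on $\Omega$.

Let $\varphi_A(w)$ be the least mass of the far sets over all convex representations $w=\sum_Bx_Bv_B$. This is a piecewise linear function of $w$. Fix a minimizing $x$.

On $\Omega$ we have $-1/(4\sqrt{n_0})\le f\le\varepsilon/8$, which gives (a). For $z\in A$,
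$$f(w;z)-f(v_A;z)\ge\frac1{4\sqrt{n_0}}\sum_Bx_B\mathbf 1_{z\notin B}\ge0 .$$
The sum over $z\in A$ is at least $\sum_Bx_B\kappa_B/(4\sqrt{n_0})\ge\varphi_A(w)/(32\varepsilon\sqrt{MN})$, which gives (b).

Finally, $\mathbb E_za_z$ is constant on $\Omega$. Compare $w$ with $w^\circ=\frac1{100}\sum_rv_{B_r}$. When $\varphi_A(w)\le1/2$, Jensen's inequality, (B.3) and (B.4) give
$$F(w)-F(w^\circ)\ge\tfrac12\big(\tfrac1{25}-\tfrac1{200}\big)\varepsilon\ge\varepsilon/60 .$$
This gives (c). ∎

### B.7 Proof of Theorem 4

We bound the three terms separately.

*The term $1/T$.* Take $\Omega=[0,1]$, $w_1=1$ and $f(w;z)=\lambda w$, with $\lambda=\min\{1,1/(2T)\}$. All iterates are at least $1/2$, so $\mathcal R_{\rm sm}\ge\lambda/2$.

*The term $1/\sqrt n$.* This is the classical two-point argument. Take $\Omega=[-\frac12,\frac12]$ and $f(w;z)=zw$, where $z\in\{\pm1\}$ has mean $\mu$ or $-\mu$, with $\mu=1/(4\sqrt n)$. The two laws of $\mathcal S$ have Kullback–Leibler divergence at most $3n\mu^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The average of the two excess errors is then at least $\mu/4$, so $\mathcal R_{\rm sm}\ge1/(16\sqrt n)$.

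*The term $\Gamma(H)$.* Let $m$ attain the maximum in Definition 2, and set
$$\varepsilon=\frac{\min\{1,\Gamma(H)\}}{640M^{3/2}} .$$
If $\varepsilon<10/\sqrt N$, the preceding bound gives $\mathcal R_{\rm sm}\ge\varepsilon/(160\sqrt M)$, which suffices.

Otherwise use Lemma B.1, with any initial point. With probability at least $0.99$, the samples in the first $m$ shards are distinct and form a set $A\in\mathcal B$. Each of them has weight at least $p_m/N$ in $G$. The other shards have total weight at most $Mp_{m+1}$. By (a) and (b),
$$G(w)-G(v_A)\ge\frac{p_m\varphi_A(w)}{40\sqrt MH\varepsilon}-Mp_{m+1}\varepsilon\qquad\text{for all }w\in\Omega .$$
Lemma 1 and convexity of $G$ now give
$$\mathbb E[\varphi_A(\overline w_K)\mid\mathcal S]\le40M^{3/2}\Big(\frac{3\varepsilon}{T_m/H}+\frac{\varepsilon^2}{\rho_m^2}\Big)\le\frac14 ,$$
because both $T_m/H$ and $\rho_m$ are at least $\Gamma(H)$. By Markov's inequality, $\varphi_A(\overline w_K)\le1/2$ with conditional probability at least $1/2$. Property (c) yields $\mathcal R_{\rm sm}\ge\varepsilon/125$. ∎

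### B.8 Proof of Corollaries 1 and 2

Corollary 1 follows from Theorems 3 and 4, since $T_1\asymp T$ and $T_2\asymp T/D$.

For Corollary 2(i), put $\gamma=(T/H^M)^{1/(2M-1)}$. Then $\gamma^2H=(T^2/H)^{1/(2M-1)}\ge1$ and $T=\gamma H(\gamma^2H)^{M-1}$. Geometric speeds with ratio $\gamma^2H$ have $\rho_m=\gamma$ for $m<M$ and $T_M\le\gamma H$. For these speeds, $\Gamma(H)\le\gamma$.

Conversely, take any speeds and write $\Gamma=\Gamma(H)$. Definition 2 gives $T_m\le\max\{\Gamma H,\Gamma^2HT_{m+1}\}$ for every $m$. Iterating from $T_{M+1}=0$ yields
$$T/M\le T_1\le\max\{\Gamma H,\ \Gamma^{2M-1}H^M\}.$$
Since $T/H\ge\gamma$, this implies $\Gamma\ge\gamma/M$. Now apply Theorems 3 and 4, noting that $1/T\le1/\sqrt N$.

For (ii), we have $\rho_m=\sqrt{2/H}$ for $m<M$ and $T_M\le2$. So $\Gamma(H)\le2/\sqrt N$, and (3) gives the claim. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5

Fix $i\in I_m$. Inequality (B.1) does not use smoothness, and $\|\widetilde\Delta\|\le2$. If $i_k\ne i$, monotonicity of subgradients gives $\langle\widetilde\Delta,\delta_{k-\tau_k}\rangle\ge0$. Also $\|\delta_k-\delta_{k-\tau_k}\|\le2\eta\tau_k$. Hence, in all cases,
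$$\|\delta_{k+1}\|^2\le\|\delta_k\|^2+8\eta^2(\tau_k+1)+4\eta\|\delta_k\|\mathbf 1_{i_k=i}.$$
Let $y^2=\max_{k\le K+1}\mathbb E\|\delta_k\|^2$. By (1) and the independence of $i_k$ from $\delta_k$,
$$y^2\le8M\eta^2K+\frac{4T_m}N\,y .$$
Thus $y\le4T_m/N+3\eta\sqrt{MK}$. The bound on $\epsilon^m_{\rm gen}$ follows from (A.1) and Lipschitz continuity. ∎

### C.2 Proof of Theorem 6

*Upper bound.* Theorem 5 gives the conclusion of Theorem 2 with $H=N$ and with $\eta\sqrt{MK}$ in place of $M^2\eta$. For an auxiliary run of fixed training time, this term tends to zero as the number of iterations grows. The proof in B.5 therefore applies with these substitutions.

*Lower bound.* The argument in B.7 uses its high-dimensional instance only through properties (a)–(c). It suffices to prove Lemma B.1 with $H=N$ and without Assumption 2.

Take $s=\varepsilon^2$, so that $sn_0\ge100$, and put $s_j=4^{-j}s$ for $0\le j\le n$. Define
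$$v_B=\frac12\bigoplus_{j=0}^n2^{-j/2}\psi_B^{s_j},\qquad\Omega=\operatorname{conv}\{v_B:B\in\mathcal B\},\qquad f(w;z)=\|P_zw\|,$$
where $P_z$ acts on every block. The $v_B$ are nonnegative with squared norm at most $1/2$, so Assumption 1 holds. Define far sets, $\varphi_A$, $x$ and $w^\circ$ as in B.6, using the present value of $s$.

By (B.2), $0\le f\le\varepsilon$ on $\Omega$, and $f(v_A;z)=0$ for $z\in A$. This gives (a) and the first part of (b).

For the second part, test $P_zw$ against $\frac12\bigoplus_j2^{-j/2}\psi_{A,z}^{s_j}$, which has norm at most $1$. Since $2^{-j}\sqrt{s_j}=s_j/\varepsilon$, (B.2) gives
$$\sum_{z\in A}f(w;z)\ge\frac1{4\varepsilon}\sum_Bx_B\sum_{j=0}^n\kappa_Bs_j(1-s_j)^{\kappa_B}.$$
If $B$ is far, then $\kappa_Bs_0>1/8$, while $\kappa_Bs_n\le n4^{-n}\le1/2$. The first $j$ with $\kappa_Bs_j\le1/2$ therefore has $\kappa_Bs_j>1/8$. By Bernoulli's inequality, its term is at least
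$$\kappa_Bs_j(1-\kappa_Bs_j)\ge7/64 .$$
All other terms are nonnegative, so $\sum_{z\in A}f(w;z)\ge\varphi_A(w)/(40\varepsilon)$. This proves (b).

If $\varphi_A(w)\le1/2$, applying (B.3) to the block $j=0$ gives $F(w)\ge\varepsilon/5$. Applying (B.4) to every block gives
$$\|P_zw^\circ\|^2\le\sum_j2^{-j}\frac s{200}\le\frac{\varepsilon^2}{100},$$
so $F(w^*)\le\varepsilon/10$. This proves (c). ∎
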